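# Sharp Convergence Theorems for Entropy Minimization with Lattice Bounds

Claude

*Autonomous unpublished manuscript*

We determine how strongly minimum entropy estimates from trigonometric moments converge when the unknown function may touch its lattice bounds, provided it does not do so almost everywhere. For the $L^p$ entropy, $1<p<\infty$, with a bounded lower bound and no upper bound, the estimates of a bounded function converge in $L^{p+2}$, and this exponent is best possible. For $C^2$ entropies whose second derivative is bounded above and away from zero on the strip, we find the counterpart of the Dini–Lipschitz condition. A concave modulus of continuity $\omega$ for the function and its bounds, with $\omega(t)/\sqrt t$ monotone near $0$, guarantees uniform convergence if and only if $e^n\omega(e^{-n})\,\omega(1/n)^2\to0$.

## 1. Introduction

This paper concerns the recovery of a function in a strip from its Fourier coefficients. Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\alpha$ and $\beta$ be measurable and extended real valued, with $\alpha<\beta$ a.e. Let the entropy $\phi$ be proper, lower semicontinuous, essentially smooth and strictly convex on its domain, with $\phi^*$ finite. Given a bounded function $x$ with $\alpha\le x\le\beta$, we estimate it by the solution $\bar x_n$ of

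$$\inf\left\{\int_{\mathbb T}\phi(z(t))\,dt:\ \alpha\le z\le\beta,\ \int_{\mathbb T}(z-x)\psi\,dt=0\ \text{ for all }\psi\in\mathcal T_n\right\}.\tag{$M_n$}$$

We always assume that $\alpha<x<\beta$ on a set of positive measure. By a theorem of Borwein, Lewis, and Limber [5],

$$\bar x_n=\alpha\vee(\phi^*)'(P)\wedge\beta\qquad\text{for some }P\in\mathcal T_n.\tag{1.1}$$

Thus the bounds alter the form of the solution only by a truncation. We ask how far this resemblance to the problem without bounds extends to convergence.

For $\phi(u)=u^2/2$ and no bounds, $\bar x_n$ is a Fourier partial sum. It converges in every $L^s$ with $s<\infty$, and a modulus of continuity $\omega$ guarantees uniform convergence exactly when $\omega(1/n)\log n\to0$ [9]. With lattice bounds both answers change.

- *Mean Convergence.* If $\phi(u)=|u|^p/p$ with $1<p<\infty$, $\alpha\in L^\infty$, and $\beta\equiv+\infty$, then $\bar x_n\to x$ in $L^{p+2}$. For $\alpha\equiv0$ there is a continuous $x$ whose estimates grow exponentially, along a subsequence, in every $L^s$ with $s>p+2$ (Theorems 4.1 and 5.2).

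- *Uniform Convergence.* Suppose $\phi''$ is continuous, bounded above, and bounded away from zero on the strip. Let $\omega$ be a concave modulus with $\omega(t)/\sqrt t$ monotone near $0$. Then $\bar x_n\to x$ uniformly whenever $x$ and the finite bounds have modulus $O(\omega)$ if and only if
$$e^n\omega(e^{-n})\,\omega(1/n)^2\to0.\tag{1.2}$$
The condition is already necessary for constant bounds (Theorems 4.3 and 5.3).

For instance, $t\log^\sigma(1/t)$ satisfies (1.2) exactly when $\sigma<2$, and $t\log^2(1/t)(\log\log(1/t))^{-\sigma}$ does so exactly when $\sigma\ge4$.

Borwein and Lewis [4] proved that nonnegative $L^p$ estimates converge in $L^p$. In [3] they obtained uniform convergence for the Boltzmann–Shannon entropy when $x$ is smooth and strictly positive. Borwein and Huang [2] and Huang [6] proved uniform convergence theorems for other entropies, including those of Fermi–Dirac type. As far as we know, the published uniform convergence theorems keep $x$ away from the bounds. When contact is allowed, $P$ can be exponentially large where it is truncated, and $\bar x_n$ can have tall, narrow spikes. Our results come from estimating these spikes from both sides.

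## 2. Preliminary Definitions

We call $x\in L^\infty$ *admissible* if $\alpha\le x\le\beta$, with both inequalities strict on a set of positive measure. Throughout we write

$$u=\bar x_n-x,\qquad a=x-\alpha,\qquad b=\beta-x.$$

The problem is *regular* if the strip lies in a closed interval, contained in $\operatorname{int}\operatorname{dom}\phi$, on which $\phi$ is $C^2$ and $\Lambda^{-1}\le\phi''\le\Lambda$. This covers the quadratic entropy with arbitrary bounds. It also covers the Boltzmann–Shannon, Fermi–Dirac, and cosh entropies on bounded strips that stay away from the endpoints of the domain.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The class $C^\omega$ consists of the functions with modulus of continuity $O(\omega)$. We put

$$L(t)=\omega(t)/t,\qquad \Omega(k)=\omega(1/k)^2L(e^{-k})\quad(k>0).$$

The function $L$ is nonincreasing, and (1.2) is equivalent to $\Omega(k)\to0$ as $k\to\infty$ through the reals.

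We use [5, Lemma 3.1 and Theorem 4.3] in the following form. Suppose some feasible function of finite entropy lies a.e. in $(\alpha,\beta)\cap\operatorname{int}\operatorname{dom}\phi$. Then $(M_n)$ has a unique solution, and it is given by (1.1) for any minimizer $P$ of

$$\int_{\mathbb T}\int_0^{P(t)}\big[\alpha(t)\vee(\phi^*)'(s)\wedge\beta(t)-x(t)\big]\,ds\,dt\tag{2.1}$$

over $\mathcal T_n$. A minimizer exists.

The hypothesis holds for admissible $x$, both in regular problems and for the $L^p$ entropy. Indeed, let $z=(b\wedge1-a\wedge1)/2$, and let $G$ be a set of positive measure on which $a$ and $b$ are bounded away from zero. Choose $\psi\in\mathcal T_n$ with $z-\psi1_G\perp\mathcal T_n$. Then $x+\tau(z-\psi1_G)$ is as required for small $\tau>0$.

Besides the classical inequalities of Jackson, Bernstein, and M. Riesz [9], we need two facts.

- For $r\in\mathcal T_n$ and $G\subset\mathbb T$ of positive measure, $\|r\|_\infty\le(C/|G|)^{2n}\sup_G|r|$, where $C$ is absolute [7].
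- Any finite union of disjoint compact intervals can be changed, by arbitrarily small movements of its endpoints, into a set $\{y\in\mathbb C:Z(y)\in[-1,1]\}$ with $Z$ a real polynomial. See Totik [8, Theorem 2.1] and also Bogatyrëv [1].

## 3. The Residual

In this section we bound a polynomial near a point where the residual $u$ has excess mass. In all the cases we consider, $u$ is bounded and orthogonal to $\mathcal T_n$. Hence

$$U(z)=2\sum_{k>n}\hat u(k)e^{ikz}\qquad(\operatorname{Im}z>0)$$

has the Poisson integral of $u$ as its real part. For $r\in\mathcal T_n$, the product $rU$ is an $H^2$ function of $e^{iz}$ that vanishes at the origin, and its real part is the Poisson integral of $ru$. This device is borrowed from the theory of orthogonal polynomials, where $U$ is the function of the second kind.

**Lemma 3.1.** *Let $G$ be analytic with positive real part in the upper half plane, and let $d>0$. Then $|G(z)|\le9|G(id)|\,d/\operatorname{Im}z$ for $|z|<2d$, and, with $C$ absolute,*

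$$\frac1d\int_{-d}^d|G(t)|^{\pm1/2}\,dt\le C|G(id)|^{\pm1/2}.$$

*Proof.* The first estimate follows from the Schwarz–Pick lemma. For the second, note that $\operatorname{Re}G^{\pm1/2}$ is a positive harmonic function that dominates $|G|^{\pm1/2}/\sqrt2$. ∎

**Lemma 3.2.** *Let $r\in\mathcal T_n$ and $A,B,d>0$. Suppose that*

(i) $u(t)\ge-A(1+t^2/d^2)$ *for almost all real $t$;*

(ii) $|U(id)|\vee|U(2id)|\ge A$;

(iii) $|r(z)U(z)|\le Bd/\operatorname{Im}z$ *for $|z|<2d$, $\operatorname{Im}z>0$.*

*Then $|r(z)|\le CB/A$ for all complex $|z|\le d$, where $C$ is absolute.*

*Proof.* The period plays no role, so we rescale to $A=d=1$. Let $D=\{|z|<2,\ \operatorname{Im}z>0\}$. It suffices to prove the area estimate

$$\iint_D\log^+(1/|U|)\le C.\tag{3.1}$$

For then (iii) and the symmetry $|r(\bar z)|=|r(z)|$ bound the integral of the subharmonic function $\log^+(|r|/B)$ over $|z|<2$, and hence its values on $|z|\le1$.

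Convolve $u$ with an even nonnegative mollifier supported in $[-\eta,\eta]$, and divide by $1+\eta^2$. This preserves (i), and for small $\eta$ it preserves (ii) with right side $1/2$. By Fatou's lemma we may therefore prove (3.1) under this weaker form of (ii), with $U$ bounded and continuous in the closed half plane.

Put $Q(z)=1+z^2$. On the real axis $\operatorname{Re}(U/Q)\ge-1$, and $U/Q\to0$ at infinity. By the argument principle, $U+2Q$ has exactly one zero $z_1$ in the upper half plane, as $Q$ does. So

$$S(z)=\frac{z-z_1}{z-\bar z_1}\cdot\frac{U(z)}{U(z)+2Q(z)}$$

is analytic there, and $|S|\le1$ by the maximum principle. Considering separately the cases $|U|\le|Q|$ and $|U|>|Q|$, we find that $|U|\ge|Q||S|$.

Choose $z_2\in\{i,2i\}$ with $|U(z_2)|\ge1/2$. The same inequality holds somewhere on the circle $|z-z_2|=1/2$. One of these two points, say $z_3$, is at distance at least $1/4$ from $z_1$. Since $|Q(z_3)|\le8$, we get $|S(z_3)|\ge\frac1{21}\cdot\frac1{33}$.

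The Green function $g$ of the half plane satisfies

$$\iint_Dg(\cdot,\zeta)\le C\frac{\operatorname{Im}\zeta}{1+|\zeta|^2}\le C'g(z_3,\zeta).$$

The nonnegative superharmonic function $\log(1/|S|)$ is an increasing limit of Green potentials. Therefore $\iint_D\log(1/|S|)\le C'\log(1/|S(z_3)|)$. As $\log|Q|$ is integrable on $D$, (3.1) follows. ∎

## 4. Convergence of the Solutions

We begin with mean convergence, for which no continuity is needed.

**Theorem 4.1.** *Let $\phi(u)=|u|^p/p$ with $1<p<\infty$, let $\alpha\in L^\infty$ and $\beta\equiv+\infty$, and let $x$ be admissible. Then*

$$\|\bar x_n-x\|_{p+2}^{p+2}\le C_p\big(\|x\|_\infty\vee\|\alpha\|_\infty\big)^{p+1}\|\bar x_n-x\|_p,$$

*and $\bar x_n\to x$ in $L^{p+2}$.*

*Proof.* Since $x$ is feasible, $\|\bar x_n\|_p\le\|x\|_p$. The moment conditions then give weak convergence, and uniform convexity gives $\|u\|_p\to0$, as in [4]. It remains to prove the inequality. By homogeneity assume $|x|,|\alpha|\le1/2$, so that $u\ge-1$. Constants depend only on $p$.

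By (1.1), $u(P-\phi'(x))\ge0$. So wherever $uP<0$, the value of $P$ lies between $0$ and $\phi'(x)$, and then $|P|,|u|\le1$. Thus $uP\ge-(1\wedge|u|)$. Since $\int u=\int uP=0$, both $U+1$ and $PU+1$ have positive real part, and $\int|uP|\le2\|u\|_1$.

Let $S=U/(U+2)$, so that $|S|\le1\wedge|U|$. The function $PS$ lies in $H^2$ and has mean zero. On the real axis,

$$\operatorname{Re}S=|S|^2+2u/|U+2|^2.$$

Hence $\big|\int P|S|^2\big|\le2\int|uP|$. Also $P^+\le|\bar x_n|^{p-1}$. The inequalities of Hölder and M. Riesz now give

$$\int|P||S|^2\le2\int P^+|U|+4\|u\|_1\le C\|u\|_p.\tag{4.1}$$

We next make a covering of Calderón–Zygmund type. Let $K$ be a large absolute constant and put $G=\{(\phi^*)'(P)>K\}$. For $t\in G$, take the largest interval centered at $t$ on which $u+1$ has average at least $K$. Its average is exactly $K$, and its length is at most $2\pi/K$. By Vitali's lemma there are disjoint arcs $I_j$ of this kind whose concentric dilates $5I_j$ cover $G$. They satisfy

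$$\sum|I_j|\le\|u\|_1,\qquad\int_{6I_j}(u+1)\le6K|I_j|.\tag{4.2}$$

Fix $j$, translate so that $I_j=[-d/7,d/7]$, and set

$$X=|U(id)+1|,\qquad Y=|P(id)U(id)+1|,\qquad M_j=\max_{|z|\le d}|P(z)|.$$

The Poisson formula gives $X\ge K/12$. By Lemma 3.1, we may apply Lemma 3.2 with $A=X/2$ and $B=9(Y+1)$. This yields $M_j\le C(Y+1)/X$. We claim that

$$M_j|I_j|\le C|I_j|+C\int_{I_j}|P||S|^2.\tag{4.3}$$

This is clear if $Y\le K/12$. Suppose $Y>K/12$. By Lemma 3.1 there is an absolute $\lambda$, independent of $K$, such that both $|U+1|/X$ and $|PU+1|/Y$ lie in $[1/\lambda,\lambda]$ on at least half of $I_j$. Take $K\ge36\lambda$. On that set $|U+1|\ge3$ and $|PU+1|\ge3$, so $|S|\ge1/2$ and $|P|=|PU|/|U|\ge cY/X$. This proves (4.3).

By Cauchy's estimate, $|P''|\le CM_j/d^2$ on $6I_j$. Let $t\in G\cap5I_j$ and $h=\bar x_n(t)$, so that $P(t)=h^{p-1}\le M_j$. Moving from $t$ in a direction in which the derivative of $P$ is nonnegative, we have $P\ge h^{p-1}/2$ on a subinterval of $6I_j$ of length $cd(h^{p-1}/M_j)^{1/2}$. There $u+1\ge\bar x_n\ge ch$. Comparison with (4.2) gives $h^{p+1}\le CM_j$. Using (4.2) once more, and then (4.3) and (4.1), we obtain

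$$\int_G\bar x_n^{\,p+2}\le C\sum_jM_j|I_j|\le C\|u\|_p.$$

Finally, $|u|\le2\bar x_n$ on $G$, while $|u|^{p+2}\le C|u|$ off $G$. ∎

We turn to the uniform norm.

**Lemma 4.2.** *Suppose the problem is regular, $x\in C^\omega$ is admissible, and each of $\alpha,\beta$ is either in $C^\omega$ or identically infinite. Then there are constants $C$ and $C_1\ge1$ such that, for all large $n$,*

$$\big(1\wedge\|\bar x_n-x\|_\infty\big)^3\le C\,\omega(1/n)^2\mathcal L_n,\qquad\text{where}\quad\mathcal L_n=\max_{\log2\le k\le C_1n}\frac nkL(e^{-k}).$$

*Proof.* Constants may depend on $\phi,\alpha,\beta,x,\omega$. After multiplying $\omega$ by a constant, we may assume that $a$ and $b$, when finite, have modulus of continuity at most $\omega$. Note that $L(t)\le C\mathcal L_n$ for all $t\ge e^{-C_1n}$.

*Step 1: Global estimates.* Choose $q\in\mathcal T_n$ with $\|\phi'(x)-q\|_\infty\le\varepsilon$, where $\varepsilon=C\omega(1/n)\ge\omega(1/n)\ge c/n$. Put $v=P-\phi'(x)$ and $r=P-q$, so that $|r-v|\le\varepsilon$. By (1.1), $uv\ge0$ and

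$$\frac v\Lambda\wedge b\le u\le\Lambda v\quad(v\ge0),\qquad\frac{|v|}\Lambda\wedge a\le|u|\le\Lambda|v|\quad(v\le0).\tag{4.4}$$

Hence $ur\ge u^2/\Lambda-\varepsilon|u|\ge-\Lambda\varepsilon^2/4$. Since $\int ur=0$, we also have $\int uv\le\varepsilon\|u\|_1\le\varepsilon(2\pi\Lambda\int uv)^{1/2}$. These facts and the Borel–Carathéodory inequality give

$$\int uv\le C\varepsilon^2,\qquad|r(z)U(z)|\le C\varepsilon^2/\operatorname{Im}z.\tag{4.5}$$

On some fixed arc, $a$ and $b$ are bounded away from zero. By (4.4) and (4.5), the integral of $|r|$ over that arc is bounded. The inequality quoted from [7] then gives

$$|r(z)|\le e^{C_0n}\qquad(|\operatorname{Im}z|\le1).\tag{4.6}$$

Let $h=1\wedge\|u\|_\infty$. As $u$ is continuous with mean zero, we may assume, by translation and symmetry, that $u(0)=h$. In particular $b(0)\ge h$. Let $K\ge8\Lambda$ be a large constant depending only on $\Lambda$. If $h<2K\varepsilon$ the assertion is immediate, so assume $h\ge2K\varepsilon$.

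Put $\eta=h/(4\Lambda)$. Then $\varepsilon\le\eta/4$ and $r(0)\ge3\eta$. Let $(t_1,t_2)$ be the component of $\{r>\eta\}$ containing $0$. It is bounded, because $u$ is negative somewhere. Its length $w$ is at least $e^{-C_1n}$ by (4.6), and this fixes $C_1$.

*Step 2: A local Bernstein inequality.* Let $a_1=a(0)\wedge h$, and let $\ell$ be the largest number in $[0,1/2]$ with $\omega(\ell)\le a_1/2$. Then $a,b\ge a_1/2$ on $[-\ell,\ell]$, and $a_1\le C\omega(\ell)$. We claim that if $\ell\ge e^{-C_1n}$, there is a $\sigma>0$ such that

$$a_1/\sigma\le C\mathcal L_n,\qquad a_1h\sigma\le C\varepsilon^2,\tag{4.7}$$

and

$$a_1h\sigma^3\le C\varepsilon^2w^2\qquad\text{if }w\le\sigma/2.\tag{4.8}$$

By (4.6), a Taylor polynomial $R$ of $r$, of degree less than some $N\le Cn/\log(1/\ell)$, satisfies $|r-R|\le\varepsilon$ on $[-\ell,\ell]$. Put $\sigma=\ell/N$. Then $a_1/\sigma\le CNL(\ell)\le C\mathcal L_n$.

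The trigonometric polynomial $R(\ell\cos\vartheta)\sin\vartheta$ has degree at most $N$ and uniform norm $M\ge R(0)\ge2\eta$. By Bernstein's inequality, its absolute value is at least $M/2$ on a subinterval of $(0,\pi)$ of length $1/N$. Let $J$ be the image of this subinterval under $\vartheta\mapsto\ell\cos\vartheta$. Then $\int_J|R|\ge M\sigma/2$. On $J$ we have $|R|\ge\eta$, so $|v|\ge|R|/2$ and, by (4.4), $|u|\ge ca_1$. Thus (4.5) gives

$$a_1M\sigma\le C\varepsilon^2,$$

which proves (4.7).

Bernstein's inequality also gives $|R''|\le CM/\sigma^2$ on $[-\ell/2,\ell/2]$. If $w\le\sigma/2$, this interval contains $t_1$ and $t_2$. Since $R(0)-R(t_i)\ge\eta$ for $i=1,2$, we get $\eta\le CMw^2/\sigma^2$. This proves (4.8).

*Step 3: The height of the spike.* There are three cases.

First suppose $\omega(w)\ge h/K$. Choose $w'\in[1/n,w]$ with $\omega(w')=h/K$. On a subinterval of $[t_1,t_2]$ of length $w'$ containing $0$, we have $b\ge h/2$ and $v\ge\eta/2$, so $uv\ge ch^2$. Hence $h^2w'\le C\varepsilon^2$, and $h^3\le C\varepsilon^2L(w')$.

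Next suppose $a_1\ge h/K$. Then $\ell\ge1/n$, and multiplying the inequalities in (4.7) gives $h^3\le C\varepsilon^2\mathcal L_n$.

In the remaining case, $a(0)=a_1<h/K$ and $\omega(w)<h/K$. Then $u\ge h/(8\Lambda^2)$ on $(t_1,t_2)$. Define $d$ and $A$ by

$$A=a_1+\omega(d),\qquad Ad=8hw/K.$$

We have $d>2w$, and by concavity $u(t)\ge-a(t)\ge-A(1+t^2/d^2)$. Therefore

$$\operatorname{Re}\Big[U(id)-\tfrac12U(2id)\Big]=\frac1\pi\int_{\mathbb R}\frac{3d^3u(t)\,dt}{(t^2+d^2)(t^2+4d^2)}\ge\frac{hw}{88\Lambda^2d}-\frac32A\ge\frac32A$$

if $K$ is large enough. Lemma 3.2 and (4.5) now give $|r|\le C\varepsilon^2/(Ad)$ on $|z|\le d$. Apply the maximum principle on this disc to $(r(z)-\eta)/((z-t_1)(z-t_2))$. The result is $h/w^2\le C\varepsilon^2/(Ad^3)$, that is,

$$h^3\le C\varepsilon^2A/d.\tag{4.9}$$

If $a_1\le2\omega(d)$ or $d\ge1/2$, then $A/d\le CL(d)\le C\mathcal L_n$, and we are done.

Otherwise $\ell\ge d\ge e^{-C_1n}$ and $A\le2a_1$, so Step 2 applies. If $d\ge\sigma$, then (4.9) gives $h^3\le C\varepsilon^2a_1/\sigma$. If $d<\sigma$, then $w\le\sigma/2$ and $w\le Ca_1\sigma/h$, and (4.8) gives the same bound. The first inequality in (4.7) completes the proof. ∎

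**Theorem 4.3.** *Assume the hypotheses of Lemma* 4.2. *If $\omega(t)/\sqrt t$ is monotone near $0$ and* (1.2) *holds, then $\bar x_n\to x$ uniformly. If $\omega(t)=t\log^\sigma(1/t)$ near $0$, with $1\le\sigma<2$, then*

$$\|\bar x_n-x\|_\infty=O\big(n^{(\sigma-2)/3}(\log n)^{2\sigma/3}\big).\tag{4.10}$$

*Proof.* Put $\rho(k)=k\,\omega(1/k)^2$. Then

$$\omega(1/n)^2\mathcal L_n=\max_{\log2\le k\le C_1n}\Omega(k)\rho(n)/\rho(k).$$

Since $\Omega(k)\ge ck^{-2}L(e^{-k})$, condition (1.2) implies $L(1/n)=O(\log^2n)$. Hence $\rho(n)\to0$, and $\rho$ is eventually nonincreasing. Together with concavity, which handles $n\le k\le C_1n$, this shows that $\rho(n)/\rho(k)$ is bounded on the whole range. The ratio tends to zero uniformly for bounded $k$, and $\Omega(k)$ is small for large $k$. So the maximum tends to zero.

For (4.10), observe that $\mathcal L_n=O(n^\sigma)$. ∎

## 5. Examples

One construction shows that both theorems are sharp. We add to the data a small oscillation which the multiplier can follow only by being exponentially large in a gap of the support. A minute bump in that gap then produces a spike.

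Let $\alpha<\beta$ be constants, with $\alpha$ finite, and put

$$\gamma(s)=\big[\alpha\vee(\phi^*)'(s+\phi'(\alpha))\wedge\beta\big]-\alpha.$$

We treat regular problems, for which we set $\nu=1$, and the $L^p$ entropy on the strip $[0,\infty)$, for which we set $\nu=1/(p-1)$. In both cases $\gamma$ is nondecreasing, vanishes on $(-\infty,0]$, and satisfies $\gamma'(s)\asymp s^{\nu-1}$ on some $(0,s_0]$ with $s_0\le1$.

We use data $x(t)=\alpha+\gamma(\xi(\cos t))$, where $\xi\not\equiv0$ is continuous and $0\le\xi\le s_0/2$. By convexity, (2.1) has an even minimizer. So, shifting the multiplier by $\phi'(\alpha)$, we have $\bar x_n(t)=\alpha+\gamma(P(\cos t))$. Here $P$ now denotes an algebraic polynomial of degree at most $n$ that minimizes

$$J(P)=\int_{-1}^1\Delta(P,\xi)\,d\mu,\qquad\Delta(s,\xi)=\int_\xi^s(\gamma(s')-\gamma(\xi))\,ds',\qquad d\mu=\frac{dy}{\sqrt{1-y^2}}.$$

For $\xi>0$ and $v=s-\xi$, the properties of $\gamma$ give

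$$\Delta(s,\xi)\ge c\big(\xi^{\nu-1}v^2\wedge\xi^\nu|v|\big),\qquad\Delta(s,\xi)\le C(1+\xi^{\nu-1})v^2\quad\text{if }s\le s_0.\tag{5.1}$$

For fixed $n$, the map $\xi\mapsto\bar x_n$ is continuous in the uniform norm. Indeed, along a convergent sequence of data, the inequality $J(P)\le J(0)$ and (5.1) keep the minimizers bounded. Every limit point minimizes the limiting functional and so yields the unique limiting estimate.

We next fix the supports. Let $0<\theta_0\le1/10$, put $y_j=2^{-j}$, and define

$$O_k=(-\tfrac34,-\tfrac14)\cup\bigcup_{1\le j<k}\{y:|y-y_j|<\theta_0e^{-16^j}\}.$$

Then $\int_{O_k}|y-y_k|^{-6}dy\le K_0$, with $K_0$ absolute. Let $Z$ be a real polynomial of degree $m$ whose complex inverse image $E=Z^{-1}[-1,1]$ satisfies $[-\frac58,-\frac38]\subset E\subset O_k$. Off $E$, let $W=Z-\sqrt{Z^2-1}$, taking the branch with $|W|<1$.

The function

$$\frac1m\log|W(y)|+\frac12\log|4y+2|+\sum_{j<k}16^{-j}\log\frac{|y-y_j|}2$$

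is subharmonic off $E$, is nonpositive on $E$, and tends to $-\infty$ at infinity. So it is nonpositive at $y_k$. Since $|y_k-y_j|\ge2^{-j-1}$ and $\sum(j+2)16^{-j}<1/4$, we obtain $|W(y_k)|\le2^{-m/4}$.

Let $n=mN+2$ with $N$ even, and let $T_N$ be the Chebyshev polynomial. Then $T_N(Z)=(W^N+W^{-N})/2$ is bounded by $1$ on $E$ and is positive on $\mathbb R\setminus E$. Moreover,

$$M:=T_N(Z(y_k))\ge\tfrac12\,2^{(n-2)/4}.\tag{5.2}$$

Let $\zeta$ be a Lipschitz function vanishing off $E$, with $\kappa\operatorname{dist}(\cdot,\mathbb R\setminus E)\le\zeta\le s_0/4$ for some $\kappa>0$. With $l=\lceil\nu\rceil$, put

$$\varpi=(1-Z^2)^l|y-y_k|^{-3},\qquad K=\int_E\varpi^2\zeta^{1-\nu}\,dy.$$

On $E$ we have $1-Z^2=O(\zeta)$, so $\varpi=O(\zeta^\nu)$ and $K<\infty$. Also $\int_E\zeta^{\nu-1}<\infty$.

In the next lemma, $c$, $c_*$, and $C$ depend only on $\gamma$. The symbols $O$ and $o$ refer to $n\to\infty$ with $k,Z,\zeta,\theta,\chi$ fixed.

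**Lemma 5.1.** *There is a $c_*>0$ with the following property. Let $0<\theta\le1\wedge(c_*/K)$. Let $\chi$ be a Lipschitz function, compactly supported in $\{\zeta>0\}$, with $0\le\chi\le1$ and*

$$\int_E(1-\chi)^2(1+\zeta^{\nu-1})\,dy\le2\theta.\tag{5.3}$$

*Let $\varepsilon,\tau,\delta>0$ depend on $n$, with $\varepsilon,\tau\to0$, $n\varepsilon\to\infty$, $\delta\le\tau$, and $\delta^3\tau^\nu M=\theta\varepsilon$. Define*

$$r_0=-\varepsilon(y-y_k)^2T_N(Z),\qquad\xi=\zeta+\chi r_0+\tau\big(1-|y-y_k|/\delta\big)^+.$$

*Then for large $n$ we have $\delta\le e^{-cn}$, and there are $H,w>0$ satisfying*

$$w\,\gamma(2H)\ge c\,\delta\tau^\nu,\qquad H\gamma(2H)^2\ge c\,\theta\varepsilon^2\tau^\nu/\delta,\tag{5.4}$$

*such that $P\ge H/4-\varepsilon$ and $\xi\le\tau$ on an interval of length $w/2$.*

*Proof.* The bound on $\delta$ follows from (5.2), since $\delta^{3+\nu}\le1/M$. For large $n$ we have $\zeta/2\le\xi\le2\zeta$ on $E$, and the interval $I=\{|y-y_k|\le n^{-2}\}$ contains the bump and misses $E$. On $I$ we have $W^N=(1+o(1))W(y_k)^N$, and hence $T_N(Z)=(1+o(1))M$.

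*Step 1: A competitor.* By Jackson's theorem there is a polynomial $q$ of degree at most $n$ with $\zeta-O(1/n)\le q\le\zeta$ on $[-1,1]$. On $E$,

$$q+r_0-\xi=(1-\chi)r_0+O(1/n).$$

By (5.1) and (5.3), the set $E$ contributes at most $C\theta\varepsilon^2$ to $J(q+r_0)$. Off $E$ we have $q+r_0\le0$, so only the bump contributes. There $\Delta\le\gamma(\xi)(\xi+|q|+|r_0|)$, whose integral is at most $C\delta\tau^\nu(1+\varepsilon\delta^2M)\le C\theta\varepsilon^2$. Therefore $J(P)\le C\theta\varepsilon^2$.

Put $v=P-\xi$ and $r=P-q$. By (5.1) and the Cauchy–Schwarz inequality, the integral of $\varpi|v|$ over $E\cap\{|v|\le\xi\}$ is at most $C\sqrt{K\theta}\,\varepsilon$. Over the rest of $E$ it is $O(\varepsilon^2)$, because $\varpi=O(\xi^\nu)$. On $E$ we have $r-r_0=v-(1-\chi)r_0+O(1/n)$. A second use of the Cauchy–Schwarz inequality, with (5.3), gives

$$\int_E\varpi|r-r_0|\,dy\le C\sqrt{K\theta}\,\varepsilon+o(\varepsilon).\tag{5.5}$$

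*Step 2: Curvature in the gap.* Let $W_0$ be defined like $W$, with $8y+4$ in place of $Z$, and put

$$V=W^N(1-W^2)^{2l}W_0.$$

This function is analytic off $E$ and is $O(|y|^{1-n})$ at infinity. On both sides of $E$ it satisfies $|V|\le4^l(1-Z^2)^l$. Since $(r-r_0)V=O(|y|)$, Cauchy's formula for the second derivative has no contribution from infinity. Hence

$$\big|((r-r_0)V)''\big|\le C\int_E\varpi|r-r_0|\,dy\qquad\text{on }I.$$

On the other hand,

$$r_0V=-\tfrac12\varepsilon(y-y_k)^2(1+W^{2N})(1-W^2)^{2l}W_0.$$

As $W(y_k)^2\le2^{-1/2}$ and $W_0(y_k)\ge1/16$, we have $(r_0V)''\le-c\varepsilon$ on $I$. By (5.5), the same holds for $rV$, with a smaller $c$, once $c_*$ is small enough.

Put $F=rV/V(y_k)$. Since $0<V(y_k)\le1/M$, we have on $I$

$$F''\le-c\varepsilon M,\qquad P=q+(1+o(1))F,\qquad-\varepsilon\le q\le0.\tag{5.6}$$

*Step 3: Mass in the gap.* The moment conditions give $\int\gamma(P)\,d\mu=\int\gamma(\xi)\,d\mu\le C$. We also apply them to the polynomial

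$$\psi=\big(n^{-4}-(y-y_k)^2\big)T_N(Z),$$

which has degree $n$. It is bounded by $2$ on $E$ and is nonpositive off $E\cup I$, where $\xi=0$. Thus

$$\int_I\gamma(P)\psi\,d\mu\ge\int_I\gamma(\xi)\psi\,d\mu-C\ge cn^{-4}M\delta\tau^\nu-C.$$

Here $n^{-4}M\delta\tau^\nu=n^{-4}\theta\varepsilon/\delta^2\to\infty$, while $\psi\le2n^{-4}M$ on $I$. It follows that $\int_I\gamma(P)\,dy\ge c\delta\tau^\nu$.

Let $H=\max_IF$, and let $w$ be the length of the interval $I\cap\{F>0\}$. Since $P\le2F^+$ on $I$, both numbers are positive and the first inequality in (5.4) holds. By (5.6), $H\ge c\varepsilon Mw^2$, which gives the second. Finally, by concavity $F\ge H/2$ on a subinterval of $I$ of length $w/2$, and there $P\ge H/4-\varepsilon$. ∎

We iterate the lemma by the gliding hump method. Start with a Lipschitz function $\xi_1$, with $0\le\xi_1\le s_0/8$, that is positive exactly on $(-\frac34+\frac{\theta_0}8,-\frac14-\frac{\theta_0}8)$.

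Suppose $\xi_k\ge0$ is Lipschitz, is positive wherever $\xi_1$ is, and has compact support in $O_k$. By the theorem quoted from [8], there is a polynomial inverse image $E$ with $\operatorname{supp}\xi_k\subset E\subset O_k$. Put

$$\zeta=\xi_k+\kappa\operatorname{dist}(\cdot,\mathbb R\setminus E),\qquad0<\kappa\le1,$$

and let $\xi_{k+1}$ be the function $\xi$ of Lemma 5.1 for a large $n=n_k$. It has the properties required at stage $k+1$.

By taking $\kappa$ small and then $n_k$ large, we make $\|\xi_{k+1}-\xi_k\|_\infty$ as small as we please. We may thus keep every $\zeta$ below $s_0/4$ and make $\xi_k$ converge uniformly to a nonzero limit, which defines an admissible $x$. By the continuity noted above, we may also ensure that, for every $k$, replacing $\xi_{k+1}$ by the limit changes both the data and the $n_k$th estimate by at most $1/n_k$ in the uniform norm. It remains to choose the parameters.

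**Theorem 5.2.** *Let $\phi(u)=|u|^p/p$ with $1<p<\infty$, and let $\alpha\equiv0$ and $\beta\equiv+\infty$. There is a continuous admissible $x$ such that*

$$\limsup_{n\to\infty}\|\bar x_n\|_s^{1/n}>1\qquad\text{for every }s>p+2.$$

*Proof.* Take $\theta_0=1/10$. At each stage choose $\theta$ as in Lemma 5.1, and then choose $\chi$ satisfying (5.3), which is possible because $\zeta^{\nu-1}$ is integrable on $E$. Take $\varepsilon=\tau=n^{-1/2}$ and $n\ge1/\theta$.

Here $\gamma(s)=(s^+)^\nu$. With $h=H^\nu$, (5.4) gives

$$wh\ge cn^{-\nu/2}\delta,\qquad h^{p+1}\ge cn^{-2-\nu/2}/\delta.$$

So $h$ is exponentially large, and $\bar x_n\ge ch$ on a set of measure at least $w/2$. For $n=n_k$ and finite $s>p+2$, it follows that

$$\int\bar x_n^{\,s}\ge c_s\,wh^s\ge c_s'\,n^{-C_s}\,\delta^{-(s-p-2)/(p+1)}.$$

Since $\delta\le e^{-cn}$, the assertion follows. ∎

**Theorem 5.3.** *Consider any regular problem with constant bounds $\alpha<\beta$, where $\alpha$ is finite.*

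(a) *If a modulus $\omega$ violates* (1.2), *there is an admissible $x\in C^\omega$ for which $\bar x_n$ does not converge uniformly to $x$.*

(b) *If $\omega(t)=t\log^\sigma(1/t)$ near $0$, with $1\le\sigma<2$, there is an admissible $x\in C^\omega$ for which $O$ cannot be replaced by $o$ in* (4.10).

*Proof.* In both cases $L(t)\to\infty$ as $t\downarrow0$. Since $\nu=1$, we have $K\le K_0$ at every stage. We can therefore use the single value $\theta=\theta_0=\frac1{10}\wedge(c_*/K_0)$. We also use a single cutoff $\chi$, compactly supported in $\{\xi_1>0\}$ and equal to $1$ on $[-\frac34+\frac\theta4,-\frac14-\frac\theta4]$. Condition (5.3) holds because $|O_k\setminus\{\chi=1\}|\le\theta$.

Take $\varepsilon=\omega(1/n)$ and $\tau=\omega(\delta)$, where $\delta$ solves $\delta^3\omega(\delta)M=\theta\varepsilon$. These choices satisfy the hypotheses of Lemma 5.1 for large $n$. From now on, constants are independent of $k$.

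We first arrange that $x\in C^\omega$. Bernstein's inequality on $\operatorname{supp}\xi_1\subset E$ shows that $\chi r_0$ has Lipschitz constant at most $Cn\varepsilon$, and its uniform norm is at most $2\varepsilon$. By concavity, both $\chi r_0$ and the bump have modulus of continuity at most $C\omega$. Hence so does $\xi_{k+1}-\xi_k$.

Each increment is also Lipschitz, so its modulus of continuity is $o(\omega(t))$ as $t\downarrow0$, and its uniform norm can be taken arbitrarily small. We can therefore choose $2=t_0>t_1>\cdots$ along with the increments so that the $k$th increment has modulus at most $2^{-k}\omega(t)$ for $t\notin(t_k,t_{k-1})$. Summing gives $x\in C^\omega$.

Put $h=1\wedge(\varepsilon^2L(\delta))^{1/3}$. Since $\gamma(s)\asymp s$ on $[0,s_0]$, (5.4) gives $H\ge ch$. Moreover, $\varepsilon$, $\tau$, and $1/n$ are all $o(h)$. Evaluating on the interval supplied by Lemma 5.1, we find for $n=n_k$ that

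$$\|\bar x_n-x\|_\infty^3\ge c\,\big(1\wedge\omega(1/n)^2L(e^{-c_1n})\big),\tag{5.7}$$

with a fixed $c_1\in(0,1)$. This proves (b).

For (a), there are $c_2>0$ and arbitrarily large $j$ with $\Omega(j)\ge c_2$. At each stage take such a $j$, and choose $n_k=mN+2$ in $[j/c_1,2j/c_1]$. By concavity, the right side of (5.7) is then at least $c\,(1\wedge c_1^2c_2/4)$. ∎

## 6. Conclusions

The truncation in (1.1) sets exact limits on convergence. With a bounded lower bound and no upper bound, the $L^p$ estimates of a bounded function gain precisely two in the exponent of convergence. In particular, positive $L^2$ spectral estimates of a bounded density converge in $L^4$, and in general in no $L^s$ with $s>4$. In regular problems, for moduli with $\omega(t)/\sqrt t$ monotone near $0$, the Dini–Lipschitz condition is replaced by (1.2). Its two scales have distinct sources: $1/n$ governs the error of polynomial approximation, and $e^{-n}$ governs the width of a spike.

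We have not removed the monotonicity assumption from the sufficiency of (1.2). Our upper and lower rates also do not match for $t\log^\sigma(1/t)$ with $\sigma<1$. The proofs use analytic functions of one variable and do not address moments in several variables.
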